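# The worst-case size of the solution set of linear generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear generalized Nash equilibrium problems with $n$ variables, $m$ shared constraints, a bounded feasible set and any number of players. Their solution set is a union of faces of a polytope, so the upper bound theorem limits its size. We show that these limits are attained up to a factor $2^{o(n)}$, uniformly in $m>n\ge 4$. The number of isolated solutions can come this close to the maximal number of vertices of a polytope, and the number of convex pieces of the solution set can come this close to the maximal number of faces. In terms of $m$ alone, the two maxima are $(\varphi+o(1))^m$, where $\varphi$ is the golden ratio, and $(2+o(1))^m$. For fixed $n\ge4$, three players suffice for $\Theta(m^{\lfloor n/2\rfloor})$ isolated solutions. The lower bounds for isolated solutions hold on open sets of data.

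**Keywords** Linear generalized Nash equilibrium problem · Entire solution set · Isolated solutions · Upper bound theorem

## 1 Introduction

In a generalized Nash equilibrium problem (GNEP) the strategies open to a player depend on the choices of the others, see Facchinei and Kanzow (2010) for a survey. In many models all players face the same constraints, which are then called shared. Such problems usually have many solutions, and these need not be isolated even for generic data, see Dorsch et al. (2013). To select among them, one would like a description of the entire solution set.

Several methods provide one. Nabetani et al. (2011) represent the solution set of affine problems as a finite union of polyhedra, and Dreves (2014) computes it when each player has one variable. Dreves (2017) treats linear problems with any number of variables per player. Choi et al. (2024) use a related enumeration for polynomial costs and quasi-linear constraints. All these methods may run through exponentially many index sets. We ask how much of this effort is forced by the size of the answer.

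We consider linear GNEPs (LGNEPs) with shared constraints,

$$\min_{x^\nu\in\mathbb R^{n_\nu}}\ \langle c^\nu,x^\nu\rangle\quad\text{s.t.}\quad (x^\nu,x^{-\nu})\in X:=\{x\in\mathbb R^n\mid Ax\le b\},\qquad \nu=1,\dots,N. \tag{1}$$

Here $n=n_1+\dots+n_N$ and $A=(A^1,\dots,A^N)\in\mathbb R^{m\times n}$, and $X$ is nonempty and bounded. Each constraint is counted once, not once per player.

Dreves (2017) showed that the solution set $S$ is a union of faces of $X$. We call the maximal faces contained in $S$ its *pieces*. His algorithm lists them: step (S.1) finds the sets of constraints that can support a multiplier of a player, step (S.2) finds the corresponding faces of $X$ by solving at most $\binom mn$ linear systems, and step (S.3) removes redundant faces.

Let $\operatorname{iso}(m,n)$ and $\operatorname{pcs}(m,n)$ be the largest numbers of isolated solutions and of pieces of a problem (1), with any number of players. Let $\Phi(m,n)$ and $\Psi(m,n)$ be the largest numbers of vertices and of nonempty faces of an $n$-dimensional polytope with at most $m$ facets. They are known from the upper bound theorem of McMullen (1970). We prove that

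$$2^{-o(n)}\,\Phi(m,n)\le \operatorname{iso}(m,n)\le\Phi(m,n),\qquad 2^{-o(n)}\,\Psi(m,n)\le \operatorname{pcs}(m,n)\le\Psi(m,n)$$

for all $m>n\ge4$, with an error term independent of $m$. Thus, up to this factor, the equilibrium conditions put no restriction on the size of $S$ beyond its being a union of faces. Maximizing over $n$ gives the exact exponential bases $\varphi=(1+\sqrt5)/2$ and $2$.

We know of no earlier lower bounds of this kind for LGNEPs, apart from what products of small examples give. For instance, the worst-case Example 2 of Dreves (2017) has three constraints and two components, so its powers have $2^{m/3}$ components. Nie et al. (2025) count the complex Fritz John points of generic polynomial GNEPs, which is a different question.

The closest work concerns nondegenerate $d\times d$ bimatrix games. Keiding (1997) bounded their number of equilibria by about $2.598^d$ using the upper bound theorem, and von Stengel (1999) obtained about $2.414^d$ equilibria from cyclic polytopes. See Ickstadt et al. (2024, 2026) for recent results. We take the use of cyclic polytopes from these papers. We also use the idea of perturbing a product of polytopes without changing its face lattice, due to Amenta and Ziegler (1999) and Ziegler (2004). Our additions are a way to prescribe the outcome of (S.1) independently of the polytope in (S.2), and a way to let one constraint stop different players at different solutions.

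We use the following notation. For a feasible point $x$ of a system of inequalities, $I(x)$ is the set of active constraints, and any such set is called an *active set*. The $i$-th row of $A$ is $A_{i\bullet}$, and $\mathbf 1$ is the all-ones vector. The symbol $\log$ denotes the logarithm to base 2.

Section 2 contains the construction and the proofs. Section 3 gives further examples, and Sect. 4 concludes.

## 2 The construction and its solution set

We start from the optimality conditions in Dreves (2017, Lemma 1), combined with the Farkas lemma.

**Lemma 1** *For $x\in X$ and a player $\nu$ the following are equivalent:*

- *(a) $x^\nu$ is optimal for player $\nu$, given $x^{-\nu}$.*
- *(b) $-c^\nu$ is a nonnegative combination of the rows $A^\nu_{i\bullet}$, $i\in I(x)$.*
- *(c) There is no improving direction, that is, no $v$ with $\langle c^\nu,v\rangle<0$ and $A^\nu_{i\bullet}v\le0$ for all $i\in I(x)$.*

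*Remark 1* By Lemma 1, the smallest face of $X$ containing a solution consists of solutions. Applying this to a relative interior point shows that every convex subset of $S$ lies in a piece. A relative interior point of a piece lies in no other piece. Hence the number of pieces is the least number of convex sets whose union is $S$. The isolated solutions are the pieces that are vertices, and every connected component of $S$ contains a vertex.

If $\dim X=n-j$, then $X$ has at most $m-j$ facets, and a $j$-fold pyramid over $X$ has dimension $n$ and at most $m$ facets. So $X$ always has at most $\Phi(m,n)$ vertices and $\Psi(m,n)$ nonempty faces. This proves the upper bounds stated in the introduction.

The difficulty for lower bounds is that one matrix $A$ determines both the faces of $X$ and the conditions of Lemma 1. The next definition treats the two as unrelated data.

**Definition 1** A *template* of dimension $d$ consists of a polyhedron and a list of tests.

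- The polyhedron $Z=\{y\in\mathbb R^d\mid Gy\le b\}$ is nonempty, $G$ has rank $d$, the active rows are linearly independent at every point of $Z$, and $Gg<0$ for some vector $g$.
- The tests have dimensions $d_\nu\ge1$ with $\sum_\nu d_\nu=d$. Test $\nu$ assigns to each row $i$ of $G$ an affine function $f_i^\nu:\mathbb R^{d_\nu-1}\to\mathbb R$.

A set $J$ of rows *passes* test $\nu$ if the system
$$f^\nu_i(u)\le 0\qquad\forall i\in J \tag{2}$$
has no solution. An active set of $Z$ is *minimal* if it passes all tests and none of its proper subsets does. It is *full* if it has $d$ elements.

By linear independence, every subset of an active set of $Z$ is again an active set. Also, every superset of a set that passes a test passes it.

The following construction turns templates into an LGNEP. Each test becomes a player, and each polyhedron is written in the variables of the players of another template.

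**Construction 1** Let $T_1,\dots,T_t$ be templates with data $G_r,b_r,g_r$. Let $\sigma$ be a permutation of $\{1,\dots,t\}$ without fixed points such that $T_r$ and $T_{\sigma(r)}$ have the same dimension.

**(C.1)** For each test $\nu$ of $T_r$ introduce a player $(r,\nu)$ with variables $(u,s)\in\mathbb R^{d_\nu-1}\times\mathbb R$ and cost $-s$. Concatenate the variables and cost vectors of the players of $T_r$ to $x_r$ and $c_r$. Let $F_r$ be the matrix whose $i$-th row, restricted to player $(r,\nu)$, is the linear form with value $f_i^\nu(u)$ at $(u,1)$.

**(C.2)** For each test $\nu$ of $T_r$ and each set $J$ that fails it, fix a solution $u$ of (2). Form the vector with $(u,1)$ in the block of player $(r,\nu)$ and zeros in the other blocks of $x_r$. Let $U_r$ be the finite set of these vectors. For small $\delta>0$ put
$$B_r:=\delta\,\mathrm{Id}-g_r\,c_{\sigma(r)}^\top .$$

**(C.3)** For large $R$, and then small $\varepsilon>0$, define $X$ by
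$$G_rB_r\,x_{\sigma(r)}+\varepsilon F_r\,x_r\le b_r\qquad\forall r=1,\dots,t, \tag{3}$$
$$\sum_{r=1}^t\mathbf 1^\top\big(b_r-G_rB_r\,x_{\sigma(r)}\big)\le R. \tag{4}$$

Before analyzing the construction we illustrate its mechanism on a small game.

*Example 1* Let $M\ge2$. Each of two players maximizes $x_1^\nu+x_2^\nu$. For $\mu=1,2$ and $i=1,\dots,M$ they share the constraint
$$i^2+i\,x_2^\mu+x_1^\mu\ \ge\ \begin{cases}\varepsilon\,x_1^{3-\mu}&\text{if $i$ is odd,}\\ \varepsilon\,x_2^{3-\mu}&\text{if $i$ is even.}\end{cases}$$
One more constraint bounds the sum of the left-hand sides by a large number. For $\varepsilon=0$ the feasible set is a truncated product of two unbounded polygons. Each polygon has $M-1$ vertices, with active sets $\{i,i+1\}$. The $(M-1)^2$ vertices of the product survive for small $\varepsilon>0$.

At each of them, player $\nu$ is stopped by the two active constraints of the *other* polygon. One forbids an increase of $x_1^\nu$ and the other an increase of $x_2^\nu$. If either becomes inactive, he can increase the corresponding variable, since this only relaxes the constraints of his own polygon. So the game has $2M+1$ constraints and at least $(M-1)^2$ isolated solutions.

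**Proposition 1** *For suitable $\delta,R,\varepsilon$, Construction 1 yields an LGNEP (1) with the following properties.*

- *(a) Every tuple $(J_1,\dots,J_t)$ of minimal sets of $T_1,\dots,T_t$ gives a piece, and different tuples give different pieces.*
- *(b) If all $J_r$ are full, this piece is an isolated solution with exactly $n$ active constraints.*
- *(c) If each template has at most $L$ tests, the players can be merged into at most $3L$ players so that (a) and (b) remain true.*

*Proof* For $w\in U_{\sigma(r)}$ we have $\langle c_{\sigma(r)},w\rangle=-1$, and hence $B_rw=g_r+\delta w$. Choose $\delta>0$ so small that all $B_r$ are nonsingular and
$$G_rB_rw<0\qquad\forall w\in U_{\sigma(r)},\quad\forall r. \tag{5}$$

For $\varepsilon=0$, system (3) describes the product $Z$ of the polyhedra of the templates, in the coordinates $y_r=B_rx_{\sigma(r)}$. The left-hand side of (4) is the sum of all slacks. Choose $R$ larger than its value at every vertex of $Z$. Then $X$ is nonempty, and it is bounded because each $G_r$ has full column rank.

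Still for $\varepsilon=0$, the active rows are linearly independent at every point of $X$. Otherwise (4) would be active at some point and would depend linearly on the other rows active there. The sum of the slacks would then equal $R$ on a whole face of $Z$, and thus at a vertex of $Z$.

It follows that small $\varepsilon>0$ does not change the family of active sets. Indeed, every active set persists by linear independence. Conversely, the perturbed polytopes are uniformly bounded, so by compactness each of their active sets is a subset of an unperturbed one, and hence is itself an unperturbed one. In particular, the active sets that do not contain (4) are exactly the tuples $(J_1,\dots,J_t)$ of active sets of the templates.

Let $x$ have such an active set. The variables of player $(r,\nu)$ occur in (3) only in block $r$, through $\varepsilon F_r$, and in block $\sigma^{-1}(r)\ne r$. If he has an improving direction, scale it to the form $(u,1)$. Block $r$ then shows that $u$ solves (2) for $J_r$. Conversely, suppose that $J_r$ fails test $\nu$. The corresponding vector of $U_r$ is then an improving direction, by (2) in block $r$ and by (5) in block $\sigma^{-1}(r)$. Thus $x$ is a solution if and only if each $J_r$ passes all tests of $T_r$.

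A tuple of minimal sets therefore defines a face contained in $S$. A relative interior point of any larger face has a strictly smaller active set and is not a solution. This proves (a) and (b).

For (c), color $1,\dots,t$ with three colors so that $r$ and $\sigma(r)$ always differ. Merge all players $(r,\nu)$ with the same $\nu$ and the same color of $r$, adding their costs. No row of (3) contains variables of two players that are merged with each other. So, wherever (4) is inactive, a merged player has an improving direction if and only if one of its members has. □

It remains to find templates with many minimal sets. To measure their number we define, for $\rho\ge0$,
$$\alpha(\rho):=(1+\rho)\log(1+\rho)-\rho\log\rho,\qquad \beta(\rho):=\begin{cases}2+\rho&\text{if }\rho\le1,\\ 1+\alpha(\rho)&\text{if }\rho\ge1,\end{cases}$$
with $\alpha(0)=0$. Both functions are increasing, concave and at most $\log(1+\rho)+3$. Hence, for $\gamma\in\{\alpha,\beta\}$ and integers $k\ge1$,
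$$\log(\lfloor\rho\rfloor+1)\ge\gamma(\rho)-4, \tag{6}$$
$$k\big(\gamma(\rho+\tfrac1k)-\gamma(\rho)\big)\le k\big(\gamma(\tfrac1k)-\gamma(0)\big)\le\log(k+1)+2. \tag{7}$$
For integers $e\ge0$ and $k\ge1$, the standard entropy estimate (MacWilliams and Sloane 1977, Ch. 10, Lemma 7) gives
$$\frac{2^{k\alpha(e/k)}}{\sqrt{8k}}\le\binom{e+k}{k}\le 2^{k\alpha(e/k)}. \tag{8}$$

Our building block is
$$Z(k,e):=\Big\{y\in\mathbb R^{2k}\ \Big|\ p_y(i)\ge0\ \ \forall i=1,\dots,2k+e\Big\},\qquad p_y(\xi):=\xi^{2k}+\sum_{j=1}^{2k}y_j\,\xi^{j-1}.$$
At most $2k$ constraints are active at any point, and any $2k$ rows form a nonsingular Vandermonde matrix. Increasing $y_1$ strictly relaxes all constraints. So $Z(k,e)$, and any product of such polyhedra, satisfies the requirements of Definition 1.

A *pairing* is a union of $k$ disjoint pairs $\{i,i+1\}\subseteq\{1,\dots,2k+e\}$. There are $\binom{e+k}k$ pairings. Each is an active set, because the product of the $k$ polynomials $(\xi-i)(\xi-i-1)$ is nonnegative at all integers.

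The *polygon template* consists of $Z(1,e)$ and one test of dimension 2, given by $f_i(u)=1+(-1)^iu$. A set passes this test if and only if it contains an even and an odd index. So the $e+1$ pairs $\{i,i+1\}$ are full minimal sets.

Polygons alone lose a factor exponential in $n$, so we need large $k$. To keep the number of tests independent of $e$, we reduce indices modulo
$$q:=12k^2 .$$
A pairing is *good* if its $2k$ elements are distinct modulo $q$. A *good set* is a subset of a good pairing.

**Lemma 2** *For $k\ge1$ and $e\ge0$ there are at least $2^{k\alpha(e/k)}/(2\sqrt{8k})$ good pairings and at least $2^{k\beta(e/k)}/(2\sqrt{8k})$ good sets.*

*Proof* Put $M=2k+e$. If $M\le q$, all pairings are good. If $M>q$, each residue class contains at most $2(M-1)/q$ of the numbers $1,\dots,M-1$. Choose the left ends of the pairs one after another. Each choice excludes three residue classes, so at least $(M-1)(1-6k/q)$ possibilities remain in every step. The number of good pairings is therefore at least
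$$\frac{(M-1)^k}{k!}\Big(1-\frac1{2k}\Big)^k\ge\frac12\binom{e+k}k .$$
In both cases (8) gives the first claim.

Write the pairs of a pairing $P$ as $\{2l-1+\tau_l,\,2l+\tau_l\}$ with $0\le\tau_1\le\dots\le\tau_k\le e$, and put $D(P):=\{2l+\tau_l\mid\tau_l>0\}$. As in the usual shelling of a cyclic polytope, a set $J$ satisfies $D(P)\subseteq J\subseteq P$ for at most one $P$. To see this, take $P\ne P'$ and the largest $l$ with $\tau_l\neq\tau_l'$, say $\tau_l>\tau'_l$. The element $2l+\tau_l\in D(P)$ lies above the first $l$ pairs of $P'$ and below the remaining ones. So $D(P)\not\subseteq P'$.

Each good pairing $P$ thus accounts for $2^{2k-|D(P)|}\ge2^k$ good sets, and no set is counted twice. For $e\ge k$ this proves the second claim. For $e<k$ all pairings are good, and $\binom{2e}e$ of them satisfy $\tau_1=\dots=\tau_{k-e}=0$. These account for at least
$$2^{2k-e}\binom{2e}e\ge \frac{2^{2k+e}}{\sqrt{8k}}=\frac{2^{k\beta(e/k)}}{\sqrt{8k}}$$
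good sets. □

The next lemma is the main step. A test of dimension $2k+1$ can recognize many prescribed faces of $Z(k,e)$, provided that it is given one auxiliary active constraint for each of their residue sets. This would be far too expensive for a single test. We therefore let many tests use the same auxiliary constraints, and a permutation decides which test relies on which.

**Lemma 3** *There is an absolute constant $C_0$ with the following property. For all $k\ge2$, $\rho\ge0$ and $\gamma\in\{\alpha,\beta\}$ there is a template of some dimension $2K_0$, where $K_0\le(2k+1)q^{2k}$, with at most $(2+\rho)K_0$ rows, at most $2q^{2k}$ tests, and at least*
$$2^{K_0\left(\gamma(\rho)-C_0(\log k)/k\right)}$$
*minimal sets. For $\gamma=\alpha$ the bound holds for the full minimal sets.*

*Proof* Put $e=\lfloor\rho k\rfloor$ and $e'=\lfloor\rho\rfloor$. For $\gamma=\alpha$ let $\mathcal J$ be the family of good pairings. For $\gamma=\beta$ let it be the family of good sets of the most frequent cardinality. Lemma 2 and (7) give $\log|\mathcal J|\ge k\gamma(\rho)-O(\log k)$. Here and below the implied constants are absolute.

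*Residue sets.* Reducing the members of $\mathcal J$ modulo $q$ gives at most $q^{2k}$ distinct sets $I_1,I_2,\ldots\subseteq\mathbb Z_q$, all of the same cardinality. Let $w_j$ members reduce to $I_j$, where $w_1\ge w_2\ge\cdots$. Choose $V$ to maximize $Vw_V$. Then $w_j\le Vw_V/j$ for all $j$, so $|\mathcal J|\le Vw_V(1+2k\ln q)$. Hence
$$\log(Vw_V)\ge k\gamma(\rho)-O(\log k). \tag{9}$$

Let $Y=\{u\in\mathbb R^{2k}\mid \ell_a(u)\ge0\ \forall a\in\mathbb Z_q\}$, with affine functions $\ell_a$, be a polar of the cyclic polytope with $q$ vertices. It is a simple polytope. By Gale's evenness condition (Ziegler 1995, Theorem 0.7), every union of $k$ disjoint pairs $\{a,a+1\}\subseteq\mathbb Z_q$ is the active set of a vertex of $Y$. So the sets $I_j$ and all their subsets are active sets of $Y$.

For every active set $I$ of $Y$ fix a point $u_I\in Y$ with exactly this active set. Let $\eta$ be the smallest positive number among all the values $\ell_a(u_I)$. Then
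$$\sum_{a\in I_j}\ell_a(u_I)\ge\eta\qquad\text{whenever }I_j\not\subseteq I. \tag{10}$$

*The template.* Its polyhedron is
$$Z(k,e)^{2V}\times Z(1,e')^V .$$
We call the first $2V$ factors blocks and label them $(p,v)$, with $p\in\{0,1\}$ and $v\in\{1,\dots,V\}$. The other factors are the polygons $j=1,\dots,V$. For each block $(p,v)$ there is one test of dimension $2k+1$. It assigns

- the function $\ell_{i\bmod q}(u)$ to row $i$ of block $(p,v)$,
- the function $\eta-\sum_{a\in I_j}\ell_a(u)$ to every row $i\equiv p\pmod 2$ of polygon $j$, for $j=1,\dots,V$,
- the zero function to all other rows.

Put $K_0=V(2k+1)$. The dimension of the polyhedron and the total dimension of the tests both equal $2K_0$. The number of rows is $2K_0+2Ve+Ve'\le(2+\rho)K_0$.

*Minimal sets.* Choose two permutations $\pi_0,\pi_1$ of $\{1,\dots,V\}$. In each block $(p,v)$ choose a member of $\mathcal J$ that reduces to $I_{\pi_p(v)}$. In each polygon choose a pair $\{i,i+1\}$. The union $J$ of these choices is an active set, and it is full if $\gamma=\alpha$. We claim that it is minimal.

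Consider test $(p,v)$ and put $j=\pi_p(v)$. Its system (2) contains $\ell_a(u)\le0$ for all $a\in I_j$. Polygon $j$ has an active row of parity $p$, so the system also contains $\sum_{a\in I_j}\ell_a(u)\ge\eta$. It is therefore unsolvable, and $J$ passes all tests.

Now delete one row from $J$. There are two cases.

- The row lies in block $(p,v)$. Since the residues of a good set are distinct, the remaining rows of this block reduce to a set $I$ with one element fewer. So $I$ contains none of the $I_j$. By (10), the point $u_I$ solves the system of test $(p,v)$.
- The row lies in polygon $j$ and has parity $p$. Then no row of this parity remains in polygon $j$. Let $v=\pi_p^{-1}(j)$. We have $I_{j'}\not\subseteq I_j$ for all $j'\ne j$. By (10), the point $u_{I_j}$ solves the system of test $(p,v)$.

This proves the claim. Different choices give different sets $J$. Since $V!\ge(V/3)^V$, their number is at least
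$$\big(V!\,w_V^V\big)^2(e'+1)^V\ge\Big[\big(Vw_V/3\big)^2(e'+1)\Big]^V .$$
By (9) and (6), its logarithm is at least $V\big((2k+1)\gamma(\rho)-O(\log k)\big)$, as required. □

The last lemma shows that the isolated solutions we obtain do not depend on special data.

**Lemma 4** *Suppose that an LGNEP (1) has $L\ge1$ isolated solutions with exactly $n$ active constraints each. Then there is a nonempty open set of data $(A,b,c)$, with the same $m,n_1,\dots,n_N$, for which $X$ is bounded and there are at least $L$ isolated solutions.*

*Proof* Let $\bar x$ be one of these solutions and $I=I(\bar x)$. It is a vertex, so its active rows are linearly independent. For $i\in I$, the points with active set $I\setminus\{i\}$ form an open edge at $\bar x$ and are not solutions. Hence some player $\nu(i)$ has an improving direction $v_i$ there.

By Carathéodory's theorem, each $-c^\nu$ is a positive combination of linearly independent rows of $A^\nu$, indexed by a set $J_\nu\subseteq I$. The existence of $v_i$ forces $i\in J_{\nu(i)}$. Thus $n\le\sum_\nu|J_\nu|\le\sum_\nu n_\nu=n$, and so $|J_\nu|=n_\nu$ for all $\nu$. The multipliers are therefore positive solutions of nonsingular square systems. Consequently, after any small perturbation of the data, there is still a vertex with active set $I$, and it is still a solution.

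Replace $A$ by $A+\theta\,\mathbf 1c^\top$ with small $\theta>0$, where $c=(c^1,\dots,c^N)$. Each $v_i$ now satisfies the inequalities of Lemma 1(c) for $I\setminus\{i\}$ strictly, and this persists for all nearby data. For such data, no point whose active set is a proper subset of $I$ is a solution, so the vertex is an isolated solution. One $\theta$ and one neighborhood serve for all $L$ solutions, and boundedness of $X$ is preserved. □

We can now prove the main result.

**Theorem 1** *There is an absolute constant $C$ such that, for all $m>n\ge4$ and with $\omega(n):=Cn(\log\log n)^2/\log n$,*
$$2^{-\omega(n)}\,\Phi(m,n)\le\operatorname{iso}(m,n)\le\Phi(m,n),$$
$$2^{-\omega(n)}\,\Psi(m,n)\le\operatorname{pcs}(m,n)\le\Psi(m,n).$$
*The first pair of bounds also holds for the maximal number of connected components. The lower bound for isolated solutions holds on a nonempty open set of data.*

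*Proof* The upper bounds were shown in Remark 1. Put $K=\lfloor n/2\rfloor\ge2$ and $E=m-n\ge1$. The upper bound theorem (McMullen 1970; Ziegler 1995, Sect. 8.4) states that
$$\Phi(m,n)=\sum_{j=0}^nh_j,\qquad\Psi(m,n)=\sum_{j=0}^n2^jh_j,\qquad h_j=h_{n-j}=\binom{E-1+j}{j}\quad(0\le j\le K).$$
Hence $\Phi(m,n)\le(n+1)\binom{E+K}K$ and $\Psi(m,n)\le(n+1)\max_{j\le K}2^{n-j}\binom{E+j}j$. The last maximum is always at most $2^{n+E}$, and for $E\ge K$ it is attained at $j=K$. With (8) we get
$$\Phi(m,n)\le(n+1)\,2^{K\alpha(E/K)},\qquad\Psi(m,n)\le2(n+1)\,2^{K\beta(E/K)}. \tag{11}$$

Let $\gamma=\alpha$ for isolated solutions and $\gamma=\beta$ for pieces. Put $\rho=(E-1)/K$, fix $k\ge2$, and take the template of Lemma 3. Write $K=sK_0+s'$, where $2\le s'\le2K_0+1$ and either $s=0$ or $s\ge2$. This is possible: take $s=0$ if $K\le2K_0+1$, and $s=\lfloor(K-2)/K_0\rfloor$ otherwise.

Apply Construction 1 to $s$ copies of this template and $s'$ polygon templates on $Z(1,\lfloor\rho\rfloor)$. Let $\sigma$ permute the copies of each kind cyclically. The resulting LGNEP has $2K$ variables and at most $(2+\rho)K+1=2K+E$ constraints. By Proposition 1, Lemma 3, (6) and (7), the logarithm of its number of isolated solutions, or of pieces, is at least
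$$K\gamma(E/K)-C_0K\frac{\log k}k-4s'-\log(K+1)-2. \tag{12}$$

If $n$ is odd, give the first player a new variable $z$, add $z$ to his cost, and replace the constraints by $Ax+z\mathbf 1\le b$ and $z\ge0$. The feasible set stays bounded. Lowering $z$ to zero is always feasible and profitable for him, so the new solution set is $S\times\{0\}$. Finally, add constraints that are never active until there are $m$ in total.

Now choose $k=\lfloor\log n/(8\log\log n)\rfloor$. If $k\ge2$, then $q\le(\log n)^2$ and $q^{2k}\le\sqrt n$. So $s'=O(\sqrt n\log n)$, and the terms subtracted in (12) are $O(n(\log\log n)^2/\log n)$. For the finitely many $n$ with $k<2$, use $K$ polygon templates only. The loss is then at most $4K+\log(K+1)+2$, which is absorbed in $C$. Comparing with (11) proves both lower bounds.

Isolated solutions are connected components. Those constructed here have exactly $n$ active constraints, so Lemma 4 gives the last assertion. □

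**Corollary 1** *For LGNEPs of the form (1) the following hold.*

- *(a) For fixed $n\ge4$, both $\operatorname{iso}(m,n)$ and $\operatorname{pcs}(m,n)$ are $\Theta(m^{\lfloor n/2\rfloor})$. This order is attained with at most three players.*
- *(b) As $m\to\infty$,*
$$\max_{n<m}\operatorname{iso}(m,n)^{1/m}\to\varphi=\frac{1+\sqrt5}2,\qquad\max_{n<m}\operatorname{pcs}(m,n)^{1/m}\to2 .$$
- *(c) For every $\kappa\in(0,1)$ there is an $N(\kappa)$ such that, for all large $m$, some problem with $m$ constraints and at most $N(\kappa)$ players has at least $(\varphi-\kappa)^m$ isolated solutions, and some such problem has at least $(2-\kappa)^m$ pieces.*

*The lower bounds for isolated solutions hold on nonempty open sets of data.*

*Proof* (a) The upper bound follows from (11). Using polygon templates only gives at least $(\lfloor(E-1)/K\rfloor+1)^K$ isolated solutions. Each polygon template has one test, so three players suffice by Proposition 1(c).

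(b) We have $\Phi(m,n)\le m\binom{m-K}K$, and for $m>2K$ we have $\Phi(m,2K)\ge\sum_{j\le K}h_j=\binom{m-K}K$. The sum of $\binom{m-K}K$ over all $K$ is a Fibonacci number, of order $\varphi^m$. Its terms with $K\le1$ or $2K=m$ are at most $m$. So the first limit follows from Theorem 1. The second follows from Theorem 1 together with $\Psi(m,n)\le2^m$ and $\Psi(m,m-1)=2^m-1$.

(c) Argue as in (b), but use (12) with a large fixed $k$. The loss in the exponent is then $O(m(\log k)/k)+o(m)$. By Proposition 1(c), at most $6q^{2k}$ players are needed.

The last assertion follows from Lemma 4. □

Let us comment on these results.

- Any method that outputs $S$ as a union of convex sets must, in the worst case, write down $2^{-\omega(n)}\Psi(m,n)$ sets. In particular, the base 2 of the plain enumeration of all subsets of the $m$ constraints, in the spirit of Dreves (2017, Remark 1), cannot be lowered.

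- This lower bound is matched up to the factor $2^{\omega(n)}$ and a polynomial in $m$. Starting from $X$, make one more inequality tight at a time, find the active set of the resulting face by linear programming, and store each face once (compare Fukuda et al. 1997). Check each face with Lemma 1, and discard it if it is also obtained from a larger face of solutions. This finds all pieces with at most $\Psi(m,n)\operatorname{poly}(m)$ linear programs.

- In Lemma 3 the same constraint stops different players at different solutions. Keiding's argument shows that some such device is needed to reach $\varphi$. Suppose that each of the $m$ constraints is imposed on one player only, that $X$ is nonempty and bounded, and that each player's constraints have rank $n_\nu$ in his own variables. Every solution then has a multiplier that is a vertex of a polyhedron given by $m$ inequalities in dimension $m-n$. The solutions with a given multiplier form a face of $X$.

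  One more inequality makes the multiplier polyhedron bounded without removing a vertex. So there are at most $\Phi(m+1,d)$ components, where $d=\min\{n,m-n\}$. With $j=\lfloor d/2\rfloor\le m/4$, the binomial theorem for $\frac13+\frac23$ gives
  $$\Phi(m+1,d)\le m\binom{m+1-j}{j}\le m\Big(\frac32\Big)^{m+1}\Big(\frac43\Big)^{j}\le m\Big(\frac{27}4\Big)^{(m+1)/4}.$$
  The base $(27/4)^{1/4}=1.611\ldots$ is smaller than $\varphi=1.618\ldots$.

## 3 Examples

The error term of Theorem 1 is small only for very large $n$. For the number of pieces on a simplex, a direct template does much better and needs few players.

*Example 2* Let $d,L\ge2$. Let $Z$ be the nonnegative orthant in $\mathbb R^{dL}$, with rows indexed by $(i,\nu)\in\{1,\dots,d\}\times\{1,\dots,L\}$. We view its active sets as $d\times L$ matrices with entries 0 and 1.

Fix $s_1,\dots,s_L\in\{0,\dots,d\}$. Test $\nu$ has dimension $d$, and its variable $u$ ranges over the hyperplane $u_1+\dots+u_d=d-s_\nu+1$, which we identify with $\mathbb R^{d-1}$. Put
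$$f^\nu_{(i,\nu)}(u)=u_i,\qquad f^\nu_{(i,\mu)}(u)=u_i-1\quad\text{for }\mu\ne\nu .$$

Every matrix with no zero row and with column sums $s_1,\dots,s_L$ is minimal. Indeed, its system (2) for test $\nu$ implies $\sum_iu_i\le d-s_\nu$, so it passes. If a one is deleted from column $\nu$, the indicator vector of the zeros of that column solves the system.

There are $(2^L-1)^d$ matrices with no zero row and at most $(d+1)^L$ vectors of column sums. Choose the most frequent vector, and apply Construction 1 to two copies of the template. We get an LGNEP with $2L$ players and $m=2dL+1$ constraints whose feasible set is a simplex. Its number of pieces is at least
$$\frac{(2^L-1)^{2d}}{(d+1)^{2L}}.$$
As $d\to\infty$, four players thus give the base $\sqrt3=1.732\ldots$, and six players give $7^{1/3}=1.912\ldots$.

For $d=2^{L-1}$ we have $m=L2^L+1$, and there are at least
$$2^{m-3-2L^2}=2^{m-O(\log^2m)}$$
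pieces. On these instances the algorithm of Dreves (2017) solves at most $2L\sum_{i\le d}\binom mi=2^{o(m)}$ linear systems in (S.1) and at most $m$ in (S.2). So its output can be exponentially larger than the number of linear systems it solves.

*Example 3* Let $n\to\infty$ with $m/n\to\lambda>1$, and put $\rho=2(\lambda-1)$. By (11) and (12), the $n$-th roots of $\operatorname{iso}(m,n)$ and $\operatorname{pcs}(m,n)$ tend to $2^{\alpha(\rho)/2}$ and $2^{\beta(\rho)/2}$. Table 1 compares these limits with the bound $\binom mn$ on the number of linear systems in (S.2). For the three larger ratios, that bound is exponentially larger than the worst possible number of pieces. For the two smaller ratios it is exponentially smaller.

**Table 1** Limits of the $n$-th roots, rounded

| $\lambda$ | 1.25 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| $\operatorname{iso}(m,n)$ | 1.612 | 2.000 | 2.598 | 3.494 | 4.805 |
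| $\operatorname{pcs}(m,n)$ | 2.378 | 2.828 | 3.674 | 4.941 | 6.796 |
| $\binom mn$ | 1.869 | 2.598 | 4.000 | 6.750 | 12.207 |

## 4 Conclusions

For LGNEPs with shared constraints, a bounded feasible set, $n\ge4$ variables and any number of players, we determined the maximal numbers of isolated solutions, connected components and convex pieces up to a factor $2^{o(n)}$ that does not depend on $m$. These numbers are governed by the upper bound theorem for polytopes. In the worst case, listing the pieces of the solution set therefore takes essentially as many steps as listing the faces of a polytope.

Our results do not give the exact exponential bases for a fixed number of players, in particular for two. We also do not know whether the factor $2^{\omega(n)}$ can be replaced by a polynomial in $n$.
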